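# Learning the Graph by Binary Search: A Short Proof of Efficient Semi-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

To tune the bandwidth of a similarity graph online, a learner needs an interval around her current choice on which the semi-supervised loss is essentially constant. The main theorem of Sharma and Jones (2023) asserts that, for convex soft labels, this feedback can be computed in nearly quadratic time on sparse, well-conditioned graphs. Their argument combines three convergence analyses.

We give a short, self-contained proof of this guarantee that uses no convergence analysis. Convexity makes a signed count of the predicted labels monotone in the bandwidth, so two binary searches handle all nodes at once. Under the same hypotheses, our running time is no larger and does not depend on the condition number. The binary searches replace the original root-finding routine, which we show does not meet the guarantee as printed.

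## 1 Introduction

When labels are scarce, a standard remedy is to join similar examples by weighted edges and spread the known labels over the resulting graph (Zhu et al., 2003). The predictions can be sensitive to the weights, and in particular to the bandwidth $\sigma$ of the Gaussian kernel. Balcan and Sharma (2021) showed how to learn $\sigma$ from a sequence of related problems. The expensive step in their approach is computing *semi-bandit feedback*, namely an interval of constant loss containing the bandwidth just played.

Sharma and Jones (2023) relax this to approximate feedback. Their main result is Theorem 5.3 of the arXiv version, whose numbering we follow. It states that if the harmonic soft labels are convex and smooth in $\sigma$, then $(\epsilon,\epsilon)$-approximate semi-bandit feedback is computed in time

$$
O\!\left(|E_G|\,n\,\sqrt{\kappa}\;\log\!\left(\frac{n\Delta}{\epsilon\,\lambda_{\min}}\right)\log\log\frac1\epsilon\right). \tag{1}
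$$

Here the graph has $n$ nodes and $|E_G|$ edges, and $\Delta$ is the length of the parameter range. The quantities $\kappa$ and $\lambda_{\min}$ are the condition number and least eigenvalue of the normalized grounded Laplacian.

The only earlier argument for (1) that we know of is theirs. It searches for a label flip separately at each node, and it relies on:

- the convergence rate of the conjugate gradient method, with error propagation to the derivatives;
- an analysis of Nesterov's method with inexact gradients;
- a perturbed analysis of Newton's method, with a separate case for large derivatives.

We need none of these. The factor $n$ in (1) pays for treating the nodes one at a time. If all nodes share one search, the same factor pays for solving each linear system exactly, and there are no errors to track.

The original theorem attributes its guarantee to a particular routine, their Algorithm 4. That routine does not produce valid feedback as printed (Appendix A), so any proof must change it. We prove the guarantee itself, with the same hypotheses, feedback model and time bound, for Algorithm 1 below.

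### 1.1 Main Contributions

- (Section 3) We prove that convex soft labels admit $(\epsilon,0)$-approximate feedback in time $O(|E_G|\,n\log(2+\Delta/\epsilon))$, which implies (1). We also show that there are at most $2n+1$ feedback sets. The proof consists of two elementary lemmas and a binary search.
- (Section 4) Our feedback is exact on a fixed grid. The application to online learning therefore follows from a standard regret bound for finitely many actions.

### 1.2 Related Work

**Laplacian linear systems.** The conjugate gradient method solves a positive definite system of order $m$ in at most $m$ steps (Hestenes and Stiefel, 1952). Sharma and Jones (2023) mention this property, but analyze a truncated iteration. We use finite termination, and include its classical proof by a three-term recurrence.

**Semi-supervised learning.** Harmonic soft labels are due to Zhu et al. (2003), who also obtain their derivatives in the bandwidth by differentiating the linear system. Balcan and Sharma (2021) locate label flips by Newton's method, node by node. Later work studies the learnability of graph kernel parameters (Balcan et al., 2024) and of the hyperparameters of the labeling algorithm (Du et al., 2025).

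**Data-driven algorithm design.** The closest technique to ours is that of Balcan, Dick and Pegden (2020, Appendix C.1). They obtain semi-bandit feedback by two binary searches for *piecewise unique* algorithms, in which each output occurs on a single parameter interval. We take the search from them. Convexity does not directly give their condition, because a convex function can fall below $1/2$ and rise again. What we add is that signing each label by the direction of its soft label restores the condition, and that exact evaluation then fits within (1). We also search over a fixed grid, so that the answers to different queries form a partition.

## 2 Notation and Formal Setup

An instance consists of labeled nodes $L$ with labels $f_L\in\{0,1\}^L$, unlabeled nodes $U$, and a graph $G$ on these $n=|L|+|U|$ nodes. The edge set $E_G$ does not depend on $\sigma$. For example, $G$ may be complete or a mutual $k$-nearest neighbor graph. Each edge has weight $w(u,v)=e^{-d(u,v)^2/\sigma^2}$, where $d$ is a given metric and

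$$\sigma\in\mathcal P=[\sigma_{\min},\sigma_{\max}]\subset(0,\infty),\qquad \Delta=\sigma_{\max}-\sigma_{\min}.$$

Let $W$ be the weight matrix and $D$ the diagonal matrix of its row sums. The *harmonic soft labels* $f(\sigma)=(f_u(\sigma))_{u\in U}$ solve

$$
Bf=c,\qquad B=D_{UU}-W_{UU},\qquad c=W_{UL}f_L. \tag{2}
$$

For $f$ and the bound (1) to be defined, every unlabeled node must be connected to a labeled one, and we assume so. In particular $|E_G|\ge|U|$. The symmetric matrix $B$ is then positive definite, since

$$z^\top Bz=\sum_{\{u,v\}\in E_G}w(u,v)(z_u-z_v)^2$$

when $z\in\mathbb R^U$ is extended by zero on $L$. Hence $f=B^{-1}c$ is infinitely differentiable. Primes denote derivatives in $\sigma$.

The predicted label of $u$ is $y_u(\sigma)=\mathbb I[f_u(\sigma)>1/2]$. Breaking ties the other way changes nothing below. The *dual loss* $l(\sigma)\in[0,1]$ is the average loss of these predictions against the target labels, so it depends on $\sigma$ only through the vector $y(\sigma)$.

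**Definition 1** (Sharma and Jones, 2023). A procedure gives *$(\epsilon,\gamma)$-approximate semi-bandit feedback with system size $M$* if there are a partition $\tilde A^{(1)},\dots,\tilde A^{(M)}$ of $\mathcal P$ and a function $\tilde l$ such that:

a) a query $\sigma_0\in\tilde A^{(i)}$ reveals $\tilde A^{(i)}$ and the values of $\tilde l$ on it;

b) $|\tilde l-l|\le\gamma$ on each $\tilde A^{(i)}$, outside a subset of length at most $\epsilon$.

In (1), $\lambda_{\min}$ and $\kappa=\lambda_{\max}/\lambda_{\min}$ refer to $\mathcal L_{UU}=D_{UU}^{-1}B$, and logarithmic factors are read as being at least $1$. As in the original analysis, time counts operations on real numbers and rounding errors are not modeled.

## 3 Scalability via Binary Search

Our algorithm is built on the *signed label count*

$$
S(\sigma)=\sum_{u\in U}s_u(\sigma),\qquad
s_u(\sigma)=\begin{cases}-y_u(\sigma)&\text{if } f_u'(\sigma)<0,\\ \phantom{-}y_u(\sigma)&\text{if } f_u'(\sigma)\ge0.\end{cases}
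$$

It returns a level set of $S$, rounded to the grid $x_i=\sigma_{\min}+i\epsilon$, where $0\le i\le N=\lfloor\Delta/\epsilon\rfloor$.

> **Algorithm 1** BisectFeedbackSet$(G,f_L,\sigma_0,\epsilon)$
>
> 1. Let $x_j$ be the last grid point with $x_j\le\sigma_0$.
> 2. By binary search, find the smallest $a$ and the largest $b$ with $S(x_a)=S(x_j)=S(x_b)$.
> 3. Return the set $[x_a,\,x_b+\epsilon)\cap\mathcal P$ and the constant loss value $l(x_a)$.

We first bound the cost of evaluating $S$.

**Lemma 3.1.** *For any $\sigma\in\mathcal P$, the vectors $f(\sigma)$ and $f'(\sigma)$, and hence $S(\sigma)$ and $l(\sigma)$, can be computed exactly in time $O(|E_G||U|)$.*

*Proof.* Differentiating (2) gives $Bf'=c'-B'f$. We can form $B,B',c,c'$ in time $O(|E_G|)$, and multiply a vector by $B$ or $B'$ in the same time. So it suffices to solve a system $Bz=q$ with $O(|U|)$ matrix-vector products and vector operations. This is finite termination of conjugate gradients, whose proof we recall.

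Use the inner product $\langle p,\tilde p\rangle=p^\top B\tilde p$. Let $p_0=q$, and let $p_{i+1}$ be $Bp_i$ minus its projections onto $p_i$ and, if $i\ge1$, onto $p_{i-1}$. The $p_i$ are pairwise orthogonal by induction. Indeed, for $k\le i-2$ we have $Bp_k\in\operatorname{span}(p_0,\dots,p_{k+1})$, so $\langle Bp_i,p_k\rangle=\langle p_i,Bp_k\rangle=0$.

Thus there is a first $r\le|U|$ with $p_r=0$. The span of $p_0,\dots,p_{r-1}$ contains $q$ and is invariant under the invertible map $B$, so it contains $z=B^{-1}q$. Since $\langle p_i,z\rangle=p_i^\top q$, we get

$$z=\sum_{i<r}\frac{p_i^\top q}{p_i^\top Bp_i}\,p_i. \qquad\square$$

The next lemma is the only place where convexity is used.

**Lemma 3.2.** *If every $f_u$ is convex on $\mathcal P$, then $S$ is nondecreasing, and $y$ is constant on each level set of $S$.*

*Proof.* Fix $u$. Since $f_u'$ is nondecreasing, $\mathcal P$ splits into an initial interval where $f_u'<0$ and a final interval where $f_u'\ge0$. Either may be empty. On the first, $y_u$ is nonincreasing, so $s_u=-y_u$ is nondecreasing and at most $0$. On the second, $s_u=y_u$ is nondecreasing and at least $0$. Hence $s_u$ is nondecreasing on $\mathcal P$, and so is $S$.

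If a sum of nondecreasing functions takes the same value at two points, then so does each summand. So each $s_u$, and therefore each $y_u=|s_u|$, is constant on a level set of $S$. $\square$

We can now prove the main result.

**Theorem 3.3.** *Suppose every harmonic soft label $f_u$ is convex on $\mathcal P$, and let $\epsilon>0$. Algorithm 1 gives $(\epsilon,0)$-approximate, and hence $(\epsilon,\epsilon)$-approximate, semi-bandit feedback for $l$, with system size $M\le2|U|+1$. Each query takes time*

$$O\big(|E_G|\,|U|\,\log(2+\Delta/\epsilon)\big),$$

*which is within the bound (1).*

*Proof.* The function $S$ is nondecreasing and takes integer values between $-|U|$ and $|U|$. It therefore divides the grid into at most $2|U|+1$ maximal runs $x_a,\dots,x_b$ of equal value. The corresponding sets $[x_a,x_b+\epsilon)\cap\mathcal P$ partition $\mathcal P$ and do not depend on the query. Algorithm 1 returns the one containing $\sigma_0$.

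By Lemma 3.2, $S$ and $y$ are constant on $[x_a,x_b]$, so the reported loss is exact there. The rest of the returned set has length at most $\epsilon$. This verifies Definition 1 with $\gamma=0$.

As $S$ is monotone, the two searches need $O(\log(2+N))$ evaluations, and Lemma 3.1 gives the running time.

Finally, $\mathcal L_{UU}$ is similar to the positive definite matrix $D_{UU}^{-1/2}BD_{UU}^{-1/2}$, whose diagonal entries are at most $1$. So $0<\lambda_{\min}\le1\le\kappa$ for every $\sigma$, and our bound is within (1). $\square$

On $k$-nearest neighbor graphs the time is $O(kn^2\log(2+\Delta/\epsilon))$, whatever the condition number.

**Remark 1.** The bound on $M$ matters, because any partition into cells of length $\epsilon$ satisfies Definition 1 trivially. Convexity allows each label two flips, so $2|U|+1$ is also the bound it gives on the number of true constant-label intervals. The endpoints we return are within $\epsilon$ of those of a level set of $S$. These level sets are the true intervals, except that a soft label staying above $1/2$ throughout $\mathcal P$ may add one cut at its minimizer. Definition 1 permits such cuts, and they are counted in $M$.

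**Remark 2.** Finite termination is a property of exact arithmetic, and we make no claim about floating point behavior (see Meurant and Strakoš, 2006). Algorithm 1 uses only the signs of $f_u-1/2$ and $f_u'$ at the points it visits. Any solver that gets these signs right gives the same output.

## 4 Online Data-driven Graph Selection

Sharma and Jones (2023) apply their main result to online learning through a separate regret analysis for inexact losses. Our feedback is exact at grid points, so this application needs only a known bound.

**Definition 2** (Dispersion; Balcan, Dick and Pegden, 2020). Random losses $l_1,l_2,\dots$ are *$\beta$-dispersed* for the constant $\Lambda$ if, for all $T$ and all $\epsilon\ge T^{-\beta}$,

$$\mathbb E\Big[\max_{|\sigma-\sigma'|\le\epsilon}\big|\{t\le T: l_t(\sigma)-l_t(\sigma')>\Lambda|\sigma-\sigma'|\}\big|\Big]=\tilde O(\epsilon T).$$

We use the following case of Alon et al. (2017, Corollary 3 of the arXiv version). Suppose there are $K$ actions with losses in $[0,1]$. In each round they are partitioned into at most $M$ groups, and playing an action reveals its group and the losses in that group. Then Exp3-SET, with a suitable step size, has expected regret at most $\sqrt{2MT\ln K}$ over $T$ rounds.

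**Corollary 4.1.** *Suppose $T$ instances are drawn before play begins, each with at most $n$ nodes and convex soft labels, and their losses are $\beta$-dispersed. Let $\epsilon=T^{-\beta}$, and run Exp3-SET on the grid with feedback from Algorithm 1. Its expected regret against the best $\sigma\in\mathcal P$ is at most*

$$\sqrt{2(2n+1)\,T\ln(1+\Delta T^{\beta})}+\Lambda T^{1-\beta}+\tilde O(T^{1-\beta}).$$

*Proof.* Condition on the instances. In each round, Algorithm 1 reveals the run containing the grid point played, together with the exact loss on that run. There are at most $2n+1$ runs, so the first term bounds the regret against the best grid point.

Let $\sigma^*$ minimize the total loss, and let $x$ be a grid point within $\epsilon$ of it. Then $l_t(x)-l_t(\sigma^*)\le\Lambda\epsilon$, except in the rounds counted in Definition 2, where the difference is at most $1$. Summing over $t$ and taking expectations gives the other two terms. $\square$

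For $\beta=1/2$ this is the $\tilde O(\sqrt T)$ regret stated by Sharma and Jones (2023).

## 5 Conclusion

For convex soft labels, efficient semi-bandit feedback follows from the monotonicity of one integer-valued function and from exact sparse linear solves. No convergence rates or spectral estimates are needed. Convexity is a strong assumption, and our argument does not say whether comparable running times are possible without it.

## References

N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*, 2017. arXiv:1409.8428.

M.-F. Balcan, T. Dick and W. Pegden. Semi-bandit optimization in the dispersed setting. *UAI*, 2020. arXiv:1904.09014.

M.-F. Balcan, A. T. Nguyen and D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367, 2024.

M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. *NeurIPS*, 2021. arXiv:2103.10547.

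A. Y. Du, E. Huang and D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. arXiv:2502.12937, 2025.

M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49:409–436, 1952.

G. Meurant and Z. Strakoš. The Lanczos and conjugate gradient algorithms in finite precision arithmetic. *Acta Numerica*, 15:471–542, 2006.

D. Sharma and M. Jones. Efficiently learning the graph for semi-supervised learning. *UAI*, PMLR 216:1900–1910, 2023. arXiv:2306.07098.

X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## Appendix A: Why the Original Routine Is Replaced

This appendix is not used in the proofs above. Algorithms 2 and 4 and Theorems 5.1 and C.1 here are those of Sharma and Jones (2023).

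**The returned intervals need not form a partition.** Algorithm 4 starts from $[\sigma_0,\sigma_0]$ and, for each unlabeled node, enlarges the interval to contain one computed point. If $|U|=1$, then $\sigma_0$ is an endpoint of any interval returned. Each interval therefore answers at most two queries, and no finite partition satisfies Definition 1.

Such instances can meet the hypotheses. On the real line, place $u$ at $0$, a node labeled $0$ at $-1$, and a node labeled $1$ at $\sqrt2$. Take the complete graph and $\mathcal P=[1/4,1/2]$. Then $f_u=1/(1+e^{1/\sigma^2})<1/4$ is smooth, and

$$f_u''=2\sigma^{-6}f_u(1-f_u)(2-4f_u-3\sigma^2)>0.$$

**The truncated solver can report the wrong loss everywhere.** This problem remains however the endpoints are chosen. Place $v_0,\dots,v_m$ in order on a line, where $m\ge3$ and $d(v_{i-1},v_i)^2=3(m+i)$. The gaps differ by a factor less than $2$, so the mutual $2$-nearest neighbor graph is the path. Let $v_0$ be the only labeled node, with label $1$. Take all target labels to be $1$, use the zero-one loss, and let $\mathcal P=[1/2,1]$. Every soft label is identically $1$, hence convex, and $l\equiv0$.

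The weights $w_i=w(v_{i-1},v_i)$ satisfy $w_{i+1}/w_i\le e^{-3}<1/16$, and $v_i$ has weighted degree at least $w_i$. So each row of $D_{UU}^{-1/2}W_{UU}D_{UU}^{-1/2}$ has at most two nonzero entries, and the entry for $\{v_i,v_{i+1}\}$ is at most

$$\frac{w_{i+1}}{\sqrt{w_iw_{i+1}}}<\frac14.$$

The eigenvalues of $\mathcal L_{UU}$ thus lie in $[1/2,3/2]$. Theorem 5.1 then prescribes $t=O(\log(m/\epsilon))$ conjugate gradient iterations for Algorithm 2.

However, the system is tridiagonal and its right side is supported on $v_1$. After $t$ iterations from the zero vector, the iterate is supported on $v_1,\dots,v_t$. The reported loss is therefore at least $1-t/m$ at every $\sigma$. For fixed $\epsilon<1/2$ and large $m$, this exceeds the true loss by more than $\epsilon$ on all of $\mathcal P$. In particular, this iteration can need a number of steps linear in $|U|$, as in Lemma 3.1, even when $\kappa\le3$.

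**The count of root-finding steps is not established.** The proof of Theorem C.1 cites an $O(1/\sqrt\epsilon)$ iteration bound for Nesterov's method and concludes that $O(\log\log(1/\epsilon))$ iterations suffice. The second bound does not follow from the first.
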